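\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Message Passing Is Optimal for Parallel $L_1$-Regularized\\
Loss Minimization on Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
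We determine how well parallel processors can fit an $L_1$-regularized model to
sparse random data in a given number of synchronization rounds. The processors
may compute without limit and send arbitrary messages, as long as they exchange
a vanishing fraction of the data set. We prove that, when each processor holds a
small enough share of the features, no such algorithm asymptotically beats a
block form of belief propagation which sends $O(1)$ bits per non-zero entry.
This holds for the objective value of the Lasso and of sparse logistic
regression, and for estimation error. The positions of the non-zeros may follow
arbitrary independent distributions with growing min-entropy and bounded
expected column counts. As a consequence, there are compressed sensing problems
with $d$ features which need $\Theta(d\log d)$ bits of communication for every
constant number of rounds.
\end{abstract}

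\section{Introduction}

The Lasso \citep{tibshirani96} and sparse logistic regression are often fit to
design matrices which are very large and very sparse. \citet{shotgun} showed that
coordinate descent for these problems can be parallelized over features. Their
algorithm, Shotgun, gains a linear speedup in iterations up to a limit set by the
interference between features. In their experiments, traffic through shared memory
kept the gain in running time well below the gain in iterations. Later work
sharpened the analysis for sparse matrices and added acceleration
\citep{richtarik16,fercoq15}.

These results describe particular methods. They leave open how much \emph{any}
parallel method can achieve with a given amount of synchronization and traffic. A
processor could solve its own subproblem by exhaustive search, or send sketches or
hashes of its columns, and it is not clear that a local update is the best use of
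a round.

Many lower bounds restrict the algorithm. The multi-round bounds of
\citet{arjevani15} assume a span condition on the iterates. Closest to our work,
\citet{cmw20} prove that approximate message passing has exactly the optimal
estimation error among first-order methods with a fixed number of iterations, for
Gaussian designs. That algorithm can be parallelized over features \citep{ma17},
and in spiked matrix models it is also optimal among low-degree polynomials
\citep{mw25,fu26}. For sparse designs its counterpart is belief propagation (BP)
\citep{mt06,baron10}, which is optimal among algorithms that see only a
neighborhood of each feature.

Other bounds apply to arbitrary protocols or memory-bounded algorithms
\citep{braverman16,dudeja24,garg26}. They give rates, and do not identify the
optimal error. For sparse random graphs, \citet{kk19} prove a streaming bound which
is linear in the number of variables. BP already uses that many bits. The range that
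matters here lies above it, between $d$ bits and the roughly $d\log d$ bits which
describe a sparse matrix with $d$ columns.

We show that nothing is gained in this range. In Sec.~\ref{sec:bp}, we prove
that, for every fixed number of rounds, block BP has asymptotically the best error
of all protocols which communicate a vanishing fraction of the data. The result
covers every target which depends on a bounded neighborhood of a feature, and it
needs neither Gaussian entries nor identically distributed samples. The lower bound
holds whether the data are split by features, by samples, or both. To our knowledge,
it is the first exact characterization of optimal error over unrestricted protocols
for regression with sparse designs.

In Sec.~\ref{sec:cons}, we deduce that message passing also reaches the best
possible \emph{objective value} in $T$ rounds, for every smooth convex loss with an
$L_1$ penalty. We then give a compressed sensing problem which is solved almost
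perfectly when the data are pooled, but on which these protocols cannot get below
half the error of a constant guess.

Our proof combines the cavity method \citep{mm09} with an induction on rounds in the
spirit of \citet{nw93}. The new step is to treat some noisy labels as \emph{decoys}
which are independent of the signal. A protocol cannot tell decoys from real samples,
and this lets us cut samples out of the problem without changing any message.

\section{$L_1$-Regularized Loss Minimization on Sparse Data}\label{sec:setup}

The objective is
\begin{equation}\label{eq:obj}
F(\x)=\sum_{\ell=1}^n L(\av_\ell^T\x,y_\ell)+\lambda\|\x\|_1,
\qquad \x\in\reals^d,
\end{equation}
where $L\ge0$ is convex in its first argument, with a $\beta$-Lipschitz derivative
$L'$. The Lasso has $\beta=1$ and logistic regression has $\beta=\frac14$.

Each sample $\ell$ has $K$ \emph{slots}. A slot $s$ has a coefficient $a_s$ from a
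fixed finite set, an \emph{owner} $o(s)\in\{1,\dots,P\}$, and a \emph{pointer}
$J_s\in\{1,\dots,d\}$. Row $\ell$ of the design matrix $\A$ is
$\av_\ell=\sum_{s\in\ell}a_s\e_{J_s}$, where $\e_j$ denotes a unit vector.
Coefficients and owners are non-random. The pointers are independent, with
$J_s\sim\nu_s$.

The true weights $w_1,\dots,w_d$ are independent of the pointers and i.i.d.\ from
a law $\pi$ on a finite set $\Sigma\subset\reals$. Given $\A$ and $\w$, the labels
are independent, and $y_\ell$ has a strictly positive density
$q(\cdot\mid\av_\ell^T\w)$ with respect to a fixed measure. Gaussian noise and logistic
labels are examples. We write $q_\ell(y\mid\xi)$ for this density when the slots of
$\ell$ point to weights $\xi\in\Sigma^K$. We let $d\to\infty$ with $K$, $P$, $\pi$ and
$q$ fixed.

\begin{ass}\label{ass:main}
There are constants $D$ and $\eta<1$, and $h=h(d)\to\infty$, such that for all
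features $k$ and processors $i$,
\[
\max_s\nu_s(k)\le2^{-h},\qquad \sum_s\nu_s(k)\le D,\qquad
\sum_s\nu_s(k)\,n_i(s)\le\eta,
\]
where $n_i(s)$ counts the slots other than $s$ in the sample of $s$ which are owned
by $i$.
\end{ass}

We make this assumption throughout. It implies $nK\le Dd$. The last condition bounds
interference: on average, a feature shares samples with fewer than one other entry
of any given processor.

Each feature $k$ has a processor $o(k)$ which must output $x_k$. In a \emph{feature
layout}, $\nu_s(k)>0$ only if $o(s)=o(k)$, so processors hold whole columns. In a
\emph{sample layout}, all slots of a sample have the same owner.

For example, let pointers be uniform and $n/d\to\alpha$, and split the samples or
the features into $P>\alpha K(K-1)$ equal blocks. In the second case, condition on the
block of each pointer. Then Assumption~\ref{ass:main} holds, with probability tending
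to one, for $h=\log_2d-O(1)$. More generally, each $\nu_s$ may be uniform on its own set
of $2^h$ features, which allows clustered or unevenly used features. In these
examples the whole matrix takes $O(dh)$ bits to write down.

A \emph{$T$-round protocol} works as follows. Every processor knows the model, all
coefficients, owners and labels, and the pointers of its own slots. In each round,
all processors write prefix-free binary messages on a shared board. A message is any
function of what its author knows and of the earlier rounds. We write $\Pi_t$ for the
board after round $t$, with $\Pi_0$ empty. After round $T$, processor $o(k)$ outputs
$x_k$. The total message length is at most $C$ bits. Our bounds are uniform over
protocols with given $T$ and $C$, so we may fix any random coins. Synchronous Shotgun with
rounded messages is such a protocol, in which the owner of a column performs its
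updates and posts the changes to $\A\x$.

\subsection{Local Statistics}

Let $G$ be the bipartite multigraph in which each slot joins its sample to the
feature it points to. Let $B_R(z)$ be the subgraph induced by the nodes within
distance $R$ of a node $z$.

\begin{lem}\label{lem:ball}
Fix $R$. Uniformly in $z$ and $d$, the size $|B_R(z)|$ has bounded moments of all
orders, and $B_R(z)$ is a tree with probability $1-O(2^{-h})$.
\end{lem}

\begin{proof}
Summing from the leaves inward, the expected number of copies of a given rooted tree
with $j$ edges at $z$ is at most $\max(D,K)^j$. Any $p$ nodes of the ball lie in such
a tree with $j\le pR$, which bounds the $p$th moment. If the ball has a cycle, then it
contains such a tree with $j\le2R$, and one more slot of a sample of that tree points to a
feature of that tree. This costs an additional factor $O(2^{-h})$.
\end{proof}

We will need to estimate other quantities than $w_k$, such as a partial derivative
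of the loss. We describe them by finite summaries of neighborhoods. A \emph{palette}
consists of a non-random coloring of the slots by a fixed finite set of colors, a fixed
finite partition of the label space, and fixed integers $r\ge0$ and $N_0\ge1$. The
\emph{mark} of a sample lists the coefficients, owners and colors of its slots and
the cell of its label.

Put $X^0_v(G)=w_v$, and let $G-v$ be $G$ without the samples adjacent to the feature
$v$. Let $X_v^{j+1}(G)$ consist of $X^j_v(G)$ and a multiset with one item for each
slot $s$ pointing to $v$. The item lists the mark of the sample of $s$, the position of
$s$ in it, and the values $X^j_{J_{s'}}(G-v)$ for its other slots $s'$, in order.
Multiplicities are capped at $N_0$. The \emph{state} of $v$ is $X_v=X_v^r(G)$, and it
lies in a fixed finite set $\X$.

The state always determines $w_v$, and it equals $w_v$ if $r=0$. If $B_{2r}(v)$ is a tree with
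at most $N_0$ nodes, the state describes this tree with its marks and weights. We write
$\Delta$ for the set of probability vectors on $\X$.

\section{Parallel Belief Propagation}\label{sec:bp}

In this section, we define block BP and prove our main result, that no protocol
improves on it. In block BP, each processor does exact inference on its own part of the graph
and treats the slots of other processors as independent.

The \emph{$i$-cluster} of a feature $v$ is defined as follows. Let $S$ be the smallest
set of features which contains $v$ and has this property: if a sample has a slot
pointing into $S$, then all its slots owned by $i$ point into $S$. Let $\Ls$ be the set
of samples adjacent to $S$. Slots of $\Ls$ which point into $S$ are \emph{inner}, and
the rest form the \emph{boundary} $\partial$. No boundary slot is owned by $i$. The
\emph{pattern} $\tau$ of the cluster consists of $S$, $\Ls$, the inner slots and their
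pointers. It does not include the boundary pointers.

If the inner slots form a tree, let $\Phi(\xi,u)$ be the state that $v$ would have if $S$
had weights $\xi\in\Sigma^S$ and each $s\in\partial$ pointed to the root of a separate
tree with state $u_s$. Otherwise let $\Phi$ be a fixed element of $\X$. Given messages
$m=(m_s)_{s\in\partial}$ in $\Delta$, define $\BP(m)\in\Delta$ by
\begin{equation}\label{eq:update}
\BP(m)\ \propto\ \sum_{\xi\in\Sigma^S}\ \sum_{u\in\X^\partial}\e_{\Phi(\xi,u)}
\prod_{k\in S}\pi(\xi_k)\prod_{s\in\partial}m_s(u_s)
\prod_{\ell\in\Ls}q_\ell(y_\ell\mid\xi,u),
\end{equation}
where each slot takes the weight specified by $\xi$ or $u$. The initial messages are
the non-random vectors $m_s^0=\sum_k\nu_s(k)\,\E[\e_{X_k}]$.

Alg.~\ref{alg:bp} uses this update to minimize a bounded cost $c(X_k,x_k)$. In a feature
layout, processor $i$ knows the patterns of the $i$-clusters of its features, so it can
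carry out every step.

\begin{algorithm}[t]
\caption{Block BP (feature layout)}\label{alg:bp}
\begin{algorithmic}
\STATE Choose a finite grid in $\Delta$. Give each slot $s$ the message $m_s^0$.
\FOR{$t=1,\dots,T$, in parallel on all processors $i$}
\STATE For each slot $s$ owned by $i$, find the $i$-cluster of $J_s$ in $G$ without the sample of $s$.
\STATE Apply \eqref{eq:update} to the messages of round $t-1$, round to the grid, and post the result as the message of $s$.
\ENDFOR
\STATE For each $k$, apply \eqref{eq:update} to the $o(k)$-cluster of $k$ in $G$ to get $\tilde b_k$.
\STATE Output an $x_k$ which nearly minimizes $\ip{\tilde b_k}{c(\cdot,x_k)}$.
\end{algorithmic}
\end{algorithm}

For the analysis we use unrounded \emph{beliefs}, which are defined in any layout. For a
subgraph $G'$ obtained by deleting samples and $t\ge1$, take the $i$-cluster of $v$
in $G'$ and set
\begin{equation}\label{eq:belief}
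b^t_{v,i}(G')=\BP\Big(\big(m_s^{t-1}(J_s;G'\setminus\Ls)\big)_{s\in\partial}\Big),
\qquad
m_s^t(k;G')=\begin{cases}m_s^0,&t=0,\\ b^t_{k,o(s)}(G'),&t\ge1.\end{cases}
\end{equation}
We omit the graph when it is $G$, and we put $b_k=b^{T+1}_{k,o(k)}$.

\begin{lem}\label{lem:stable}
Fix $t$. The following hold uniformly in $v$, $i$ and $d$.
\begin{enumerate}
\item[(a)] The recursion for $b^t_{v,i}$ uses $O(1)$ samples in expectation, counted
with multiplicity.
\item[(b)] For every $\epsilon>0$ there is $\zeta>0$ such that, with probability at least
$1-\epsilon$, $b^t_{v,i}$ moves by at most $\epsilon$ whenever each message in the
recursion is perturbed by at most $\zeta$ within $\Delta$ and each likelihood value by a factor in
$[1-\zeta,1+\zeta]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A sample in an $i$-cluster is reached from its root by a path through distinct samples,
which leaves each earlier sample by a slot of $i$. In an expected count of such paths, each
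of these steps contributes a factor at most $\eta$, and entering the last sample contributes
at most $D$. A recursive call starts from one of at most $K$ slots of that sample and
avoids the samples already on the path. All slots on the combined path are thus
distinct and independent. Summing from its far end, the expected total is at most
$\sum_{j=1}^t(KD/(1-\eta))^j$.

(b) Given the graph and weights, each label has one of finitely many laws. So for large
$N$, with probability at least $1-\epsilon$, the recursion uses at most $N$ samples, and each has
$q_\ell(y_\ell\mid\xi)/q_\ell(y_\ell\mid\xi')\le N$ for all $\xi,\xi'$. Rescale these
likelihoods to lie in $[1,N]$. Every normalizer in \eqref{eq:update} is then at least one,
so the recursion is a composition of boundedly many uniformly Lipschitz maps.
\end{proof}

\subsection{Block BP Optimality Analysis}

Our main result says that the belief $b_k$ summarizes everything that any protocol
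can learn about $X_k$.

\begin{thm}\label{thm:main}
Fix $T\ge0$, a palette, and a bounded cost $c:\X\times\reals\to\reals$. Let
\[
e_T=\frac1d\sum_k\E\Big[\inf_x\ip{b_k}{c(\cdot,x)}\Big].
\]
In any layout, every $T$-round protocol with $C=o(dh)$ bits satisfies
\begin{equation}\label{eq:main}
\frac1d\sum_k\E\,c(X_k,x_k)=\frac1d\sum_k\E\,\ip{b_k}{c(\cdot,x_k)}+o(1)\ \ge\ e_T-o(1).
\end{equation}
In a feature layout, for every $\epsilon>0$, Alg.~\ref{alg:bp} achieves average cost at most
$e_T+\epsilon+o(1)$ with $T$ rounds and $O(d)$ bits.
\end{thm}

Thus, in a feature layout, $O(d)$ bits suffice to come within any constant of $e_T$, while beating $e_T$ by
a constant takes $\Omega(dh)$ bits. In the examples of Sec.~\ref{sec:setup}, this is a
constant fraction of the matrix.

To prove Theorem~\ref{thm:main}, we first generate the labels in a different way, by
Doeblin's splitting. Write $\min_{\ell,\xi}q_\ell(y\mid\xi)\ge\delta_0\,g(y)$, where $g$ is a
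fixed positive density and $\delta_0>0$ is a constant. This is possible because the minimum
ranges over a fixed finite family of positive densities. Fix $0<\delta\le\delta_0/2$. Give each sample
an independent \emph{status}: it is a \emph{decoy} with probability $\delta$, and otherwise
it is \emph{real}. A decoy draws its label from $g$, and a real sample draws it from
$q'_\ell=(q_\ell-\delta g)/(1-\delta)$. The joint law of weights, pointers and labels is
unchanged. Changing the status of $\ell$ from decoy to real leaves the board unchanged and
multiplies the joint density by
\begin{equation}\label{eq:ratio}
\Lambda_\ell(\xi)=\frac{(1-\delta)\,q'_\ell(y_\ell\mid\xi)}{\delta\,g(y_\ell)}\ \ge\ 1,
\end{equation}
where $\xi$ lists the weights that $\ell$ points to.

\emph{In the next four lemmas, $G$ is the graph of the real samples, and states, initial
messages and beliefs are computed from this graph and $q'$.} We call the graph of all samples
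the \emph{full graph}. Lemmas~\ref{lem:ball} and~\ref{lem:stable} apply to both, with the same proofs.

Choose $M\to\infty$ so slowly that $MC=o(dh)$, and give each slot an independent uniform
\emph{tag} in $\{1,\dots,M\}$. Let $H_s$ be the set of decoy slots with the same owner and tag
as $s$. Let $\G_s^t$ be the $\sigma$-field generated by $\Pi_t$, all weights, labels, statuses
and tags, and all pointers outside $H_s$. For a decoy slot $s$, let $\mu_s^t$ be the law of $J_s$
given $\G_s^t$. We write $\sum'_s$ for a sum over decoy slots.

\begin{lem}\label{lem:spread}
We have $\mu_s^0=\nu_s$. For $1\le t\le T$, $\mu_s^t$ is a function of $\Pi_{t-1}$, the labels,
statuses and tags, and the pointers of processor $o(s)$. Moreover,
$\E\sum'_s\max_k\mu_s^t(k)=o(d)$.
\end{lem}

\begin{proof}
Let $i=o(s)$ and $H=H_s$. Decoy labels do not depend on pointers, so given $\G_s^0$, the pointers
in $H$ are independent with their original laws. The inputs of all other processors are
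$\G_s^0$-measurable. Conditioning on $\Pi_t$ therefore restricts this product law to those
values for which $i$ would give the same replies to $\Pi_0,\dots,\Pi_{t-1}$ as it actually did. This
set depends only on the listed variables.

Given $\G_s^0$, the messages of $i$ are a prefix-free code for $\Pi_t$. Let $C_i$ be their total
length. Mutual information is superadditive over independent variables, so, in bits,
\[
\E\sum_{s'\in H}\mathrm{KL}(\mu^t_{s'}\|\nu_{s'})
\le I(J_H;\Pi_t\mid\G_s^0)\le\E\,C_i .
\]
Summing over owners and tags gives $\E\sum'_s\mathrm{KL}(\mu_s^t\|\nu_s)\le MC$. Data processing
for the event $\{J_s=k\}$ gives $h\,\mu_s^t(k)\le\mathrm{KL}(\mu_s^t\|\nu_s)+1$. The sum in the lemma
is thus at most $(MC+nK)/h=o(d)$.
\end{proof}

So the board leaves a typical decoy pointer spread over many features. We will show that, on
average over these features, states occur with the frequencies that BP predicts. For continuous
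$f:\Delta\to\reals^{\X}$, define
\begin{equation}\label{eq:Z}
Z_s^t(f)=\sum_k\mu_s^t(k)\,\big\langle f(m_s^t(k)),\ \e_{X_k}-m_s^t(k)\big\rangle .
\end{equation}
States and beliefs are $\G_s^t$-measurable, so $Z_s^t(f)$ is the conditional expectation given
$\G^t_s$ of the inner product at $k=J_s$. Our induction hypothesis is
\[
\Cal(t):\qquad \E\,{\textstyle\sum'_s}\,|Z_s^t(f)|=o(d)\quad\text{for every continuous }f.
\]

\begin{lem}\label{lem:base}
$\Cal(0)$ holds.
\end{lem}

\begin{proof}
By the definition of $m_s^0$, it suffices to show that $V=\sum_k\nu_s(k)\one\{X_k=\sigma\}$ has
variance $o(1)$, uniformly in $s$ and $\sigma\in\X$. Now $V$ is a function of independent inputs, one for each node $z$.
The input of a feature is its weight. The input of a sample consists of its pointers, its status,
and a random seed for its label. Resampling the input of $z$ changes $X_k$ only if
$k\in B_{2r}(z)$ in the old or the new full graph. The Efron--Stein inequality \citep{blm13} bounds the variance
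by half the sum of the expected squared changes. Hence, by Lemma~\ref{lem:ball},
\[
\mathrm{Var}\,V\le2\sum_z\E\,\nu_s(B_{2r}(z))^2
\le2^{1-h}\sum_k\nu_s(k)\,\E\!\!\sum_{z\in B_{2r}(k)}\!\!|B_{2r}(z)|
\le2^{1-h}\max_k\E|B_{4r}(k)|^2=o(1).\qedhere
\]
\end{proof}

The next lemma is the main step. It shows that the residual $\e_{X_v}-b^t_{v,i}$ cannot be predicted
from the board after round $t-1$, even with the help of the real graph and weights outside the cluster.

\begin{lem}\label{lem:cavity}
Let $1\le t\le T+1$ and assume $\Cal(t-1)$. Fix a processor $i$ and a continuous $f$. Let $W_v$ be
one plus the number of decoy slots of $i$ pointing to $v$. For each $v$, let $\phi_v$ satisfy
$|\phi_v|\le W_v$ and be a function of
\begin{itemize}
\item $\Pi_{t-1}$, the labels, statuses and tags, and the pointers of processor $i$; and
\item the pattern of the $i$-cluster of $v$, the graph $G\setminus\Ls$, and the weights outside $S$.
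\end{itemize}
Then
\[
\sum_v\E\big[\phi_v\,\big\langle f(b^t_{v,i}),\ \e_{X_v}-b^t_{v,i}\big\rangle\big]=o(d).
\]
\end{lem}

\begin{proof}
\emph{Step 1: Truncation.}
Fix $\epsilon>0$. Call the cluster of $v$ \emph{good} if $|\Ls|\le N$, if $\Lambda_\ell(\xi)\le N$ for
all $\ell\in\Ls$ and all $\xi$, and if the slots of $\Ls$ have distinct tags. By
Lemma~\ref{lem:stable}(a) and $M\to\infty$, we can choose $N$ so that each cluster is good with
probability at least $1-\epsilon-o(1)$. If the cluster is good and $B_{2N+2r+2}(v)$ is a tree, then
$X_v=\Phi(\w_S,U)$, where $U_s=X_{J_s}(G\setminus\Ls)$.

These events are independent of the decoy pointers given the statuses, and averaging $W_v$ over the decoy
pointers gives at most $1+D$. So we may keep only good clusters and replace $X_v$ by
$\Phi(\w_S,U)$, at a cost $O(\epsilon d)+o(d)$ whose constant does not depend on $N$. We show that
what remains is $o(d)$.

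\emph{Step 2: Turning the cluster into decoys.}
Fix $v$ and a possible pattern $\tau$ with $|\Ls|\le N$. The cluster has pattern $\tau$ exactly when the
samples of $\Ls$ are real, the inner slots point as in $\tau$, and no other real slot points into $S$.

Let $E_\tau$ be the event that the samples of $\Ls$ are \emph{decoys}, the inner slots point as in
$\tau$, no real slot points into $S$, and the labels and tags of $\Ls$ meet the conditions for a good cluster.
Let $O_\tau$ be the event that the boundary slots point outside $S$. Making the samples of $\Ls$ real is a
bijection from $E_\tau\cap O_\tau$ onto the event that the cluster is good and has pattern $\tau$. The
real graph before this change is the graph $G\setminus\Ls$ after it. By \eqref{eq:ratio}, the contribution
of $(v,\tau)$ is therefore
\begin{equation}\label{eq:flip}
\E\Big[\one_{E_\tau\cap O_\tau}\,\phi^\tau_v\,
\big\langle f(\BP(m)),\ \e_{\Phi(\w_S,U)}-\BP(m)\big\rangle
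\prod_{\ell\in\Ls}\Lambda_\ell(\w_S,U)\Big],
\end{equation}
where now $U_s=X_{J_s}$ and $m_s=m_s^{t-1}(J_s)$. Here $\phi_v^\tau$ is the function $\phi_v$, evaluated
with pattern $\tau$, graph $G$, and the statuses of $\Ls$ set to real. We extend it to all values of its
arguments so that $|\phi_v^\tau|\le W_v$.

\emph{Step 3: Averaging over the weights in the cluster.}
On $E_\tau\cap O_\tau$, the features of $S$ are isolated in $G$. Given all other variables, $\w_S$
therefore has law $\pi^{S}$, and $\phi^\tau_v$, $U$ and $m$ do not depend on it. So \eqref{eq:flip} equals
$\E[\one_{E_\tau\cap O_\tau}\,\phi_v^\tau\,\Gamma(m;(\e_{U_s})_{s\in\partial})]$, where for $p\in\Delta^\partial$,
\[
\Gamma(m;p)=\sum_{\xi,u}\big\langle f(\BP(m)),\ \e_{\Phi(\xi,u)}-\BP(m)\big\rangle
\prod_{k\in S}\pi(\xi_k)\prod_{s\in\partial}p_s(u_s)\prod_{\ell\in\Ls}\Lambda_\ell(\xi,u).
\]
The function $\Gamma$ is bounded in terms of $N$ and $f$, and it is linear in each $p_s$. Since $\Lambda_\ell$ is
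proportional to $q'_\ell$, the update \eqref{eq:update} gives
\begin{equation}\label{eq:zero}
\Gamma(m;m)=0 .
\end{equation}

A pattern for which $E_\tau$ holds is specified by at most $N$ samples in $B_{2N}(v)$ of the full graph
and a subset of their slots. So $W_v\sum_\tau\one_{E_\tau}$ is at most a polynomial in $|B_{2N}(v)|$. On
$E_\tau\setminus O_\tau$, this ball has a cycle. By Lemma~\ref{lem:ball} and Cauchy--Schwarz, dropping
$O_\tau$ changes the sum over $(v,\tau)$ by $o(d)$.

\emph{Step 4: Replacing one boundary state at a time.}
Order the boundary slots, and replace $p_s=m_s$ by $p_s=\e_{U_s}$ one slot at a time. By linearity and
\eqref{eq:zero},
\[
\Gamma\big(m;(\e_{U_s})_{s\in\partial}\big)=\sum_{s\in\partial}\big\langle f_s(m_s),\ \e_{U_s}-m_s\big\rangle .
\]
Coordinate $\sigma$ of $f_s(m_s)$ is $\Gamma(m;p)$ with $p_{s'}=\e_{U_{s'}}$ for $s'<s$, $p_s=\e_\sigma$, and
$p_{s'}=m_{s'}$ for $s'>s$. The function $f_s$ is determined by $\tau$, the labels, and the pairs $(U_{s'},m_{s'})$ with
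$s'\ne s$. Since $|\Ls|\le N$ and $1\le\Lambda_\ell\le N$, it lies in a bounded equicontinuous family
$\mathcal F$ which does not depend on $d$.

We claim that $\one_{E_\tau}\phi_v^\tau$ and $\one_{E_\tau}f_s$ are $\G_s^{t-1}$-measurable. Apart from the board,
they depend on three kinds of pointers. Those of real slots are outside $H_s$ by definition. Those of the other
slots of $\Ls$ are outside $H_s$ because their tags differ from that of $s$. Those of processor $i$ are outside
$H_s$ because $o(s)\ne i$. This proves the claim.

Conditioning on $\G_s^{t-1}$ thus turns the term for $s$ into $Z_s^{t-1}(f_s)$. Summing over
$(v,\tau)$, the total is at most
\[
\E\,{\textstyle\sum'_s}\,Y_sZ_s^*,\qquad\text{where}\quad
Y_s=\sum_{v,\tau:\ s\in\partial}W_v\one_{E_\tau},\qquad
Z_s^*=\sup_{\tilde f\in\mathcal F}|Z_s^{t-1}(\tilde f)|,
\]
in absolute value. As in Step 3, $Y_s$ is at most a polynomial in the size of a ball of fixed radius around
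the sample of $s$, so $\E\sum_sY_s^2=O(d)$. The family $\mathcal F$ has a finite net at every scale in the
supremum norm, so $\Cal(t-1)$ gives $\E\sum'_sZ_s^*=o(d)$. Since $Z_s^*$ is bounded, Cauchy--Schwarz shows
that the total is $o(d)$.
\end{proof}

\begin{lem}\label{lem:step}
For $1\le t\le T$, $\Cal(t-1)$ implies $\Cal(t)$.
\end{lem}

\begin{proof}
Fix $i$ and $f$, and consider only slots owned by $i$. Write
$\theta(k;G')=\ip{f(b^t_{k,i}(G'))}{\e_{X_k(G')}-b^t_{k,i}(G')}$, and scale $f$ so that $|\theta|\le1$. Let
$Z_s=Z_s^t(f)$. Since $Z_s=\E[\theta(J_s;G)\mid\G_s^t]$,
\begin{equation}\label{eq:square}
\E\,{\textstyle\sum'_s}\,Z_s^2=\E\,{\textstyle\sum'_s}\,Z_s\,\theta(J_s;G).
\end{equation}
For a feature $v$ whose $i$-cluster has features $S$ and samples $\Ls$, put
\[
Z_s^{(v)}=\sum_{k\notin S}\mu_s^t(k)\,\theta(k;G\setminus\Ls),\qquad
\phi_v={\textstyle\sum'_s}\,\one\{J_s=v\}\,Z_s^{(v)} .
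\]
By Lemma~\ref{lem:spread}, $\phi_v$ satisfies the conditions of Lemma~\ref{lem:cavity}. Hence the right side of
\eqref{eq:square} becomes $o(d)$ if we replace $Z_s$ by $Z_s^{(J_s)}$.

It remains to bound the effect of this replacement. Given $\G_s^t$, draw $J'\sim\mu_s^t$ independently of $J_s$,
and take $v=J_s$. Given that $s$ is a decoy, $\E|Z_s-Z_s^{(J_s)}|$ is at most twice the probability that
\begin{equation}\label{eq:touch}
J'\in S\quad\text{or}\quad\theta(J';G)\ne\theta(J';G\setminus\Ls).
\end{equation}
Each of $J_s$ and $J'$, taken alone, has law $\nu_s$ and is independent of $G$. By Lemma~\ref{lem:stable}(a), for
every $\epsilon>0$ there is $R$ such that, with probability at least $1-\epsilon$, the cluster lies in $B_R(J_s)$ and all samples
used to compute $\theta(J';G)$ lie in $B_R(J')$. In that case \eqref{eq:touch} requires $J'\in B_{2R}(J_s)$. This
has probability at most $\E[\,|B_{2R}(J_s)|\max_k\mu_s^t(k)]$. By Lemmas~\ref{lem:ball} and~\ref{lem:spread} and
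Cauchy--Schwarz, these bounds sum to $o(d)$ over $s$.

As $\epsilon$ is arbitrary, \eqref{eq:square} is $o(d)$. Summing over $i$ and applying Cauchy--Schwarz gives $\Cal(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We now write $X_k^\delta$ and $b_k^\delta$ for the states and beliefs of the real graph, and $X_k$ and $b_k$ for the
original ones. Assume $|c|\le1$. Lemmas~\ref{lem:base} and~\ref{lem:step} give $\Cal(T)$. Apply Lemma~\ref{lem:cavity}
with $t=T+1$, $f\equiv\e_\sigma$ and $\phi_v=\one\{o(v)=i\}\,c(\sigma,x_v)$. Summing over $i$ and $\sigma$ gives
\[
\frac1d\sum_k\E\,c(X^\delta_k,x_k)=\frac1d\sum_k\E\,\ip{b^\delta_k}{c(\cdot,x_k)}+o(1).
\]

Next we remove the decoys. By Lemmas~\ref{lem:ball} and~\ref{lem:stable}(a), with probability $1-O(\delta)$, none of
the samples used to compute $X_k$ or $b_k$ is a decoy. Then $X_k^\delta=X_k$, and the recursions for $b_k^\delta$ and $b_k$
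use the same clusters. Their initial messages differ by $O(\delta)$, and $q'_\ell/q_\ell=1+O(\delta)$ uniformly, because
$g\le q_\ell/\delta_0$. By Lemma~\ref{lem:stable}(b), $\E\|b_k^\delta-b_k\|_1\to0$ as $\delta\to0$, uniformly in $k$ and $d$.
Letting $d\to\infty$ and then $\delta\to0$ proves \eqref{eq:main}.

Finally, consider Alg.~\ref{alg:bp}. It sends $O(1)$ bits per slot in each round, so \eqref{eq:main} applies to it. With
probability tending to one, the recursion for $b_k$ lies in the interior of a ball which is a tree. On that event,
deleting the sample of a slot separates its subtree from all earlier clusters, so the algorithm computes
\eqref{eq:belief} up to rounding. By Lemma~\ref{lem:stable}(b), a fine enough grid makes $\E\|\tilde b_k-b_k\|_1$ as small
as we wish for large $d$. Then the middle expression in \eqref{eq:main} is at most $e_T+\epsilon+o(1)$.
\end{proof}

\subsection{Beyond Regression}

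The proof did not use the fact that a label depends on the weights through $\av_\ell^T\w$.
Theorem~\ref{thm:main} holds for any fixed finite family of positive likelihoods $q_\ell(y\mid\xi)$ on $\Sigma^K$. It therefore
also applies to noisy planted constraint satisfaction, to decoding sparse generator codes over noisy channels, and to
clustering from noisy pairwise comparisons, whenever the pointers satisfy Assumption~\ref{ass:main}.

\section{Consequences}\label{sec:cons}

We apply Theorem~\ref{thm:main} first to minimizing \eqref{eq:obj}, and then to recovering a sparse signal.

\subsection{Lasso and Sparse Logistic Regression}

The objective couples the outputs of different processors, so it is not a sum of costs $c(X_k,x_k)$. Its linearizations
are such sums, however, and this is enough.

\begin{thm}\label{thm:opt}
Consider a feature layout, and suppose that $\E L(0,y)<\infty$ under each label law. Fix $T\ge0$, $B>0$ and $\epsilon>0$. There
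is a $T$-round protocol with $O(d)$ bits, consisting of a constant number of simultaneous copies of Alg.~\ref{alg:bp}, whose
output $\x\in[-B,B]^d$ satisfies
\[
\E F(\x)\le\E F(\x')+\epsilon d+o(d)
\]
for the output $\x'\in[-B,B]^d$ of every $T$-round protocol with $o(dh)$ bits.
\end{thm}

So the best objective value per feature after $T$ synchronizations is asymptotically the same for all budgets $d\ll C\ll dh$. The proof runs the
method of \citet{fw56} in the space of protocols. Its steps take place when the protocol is designed and use no rounds.

Call an array $(\chi_k)_{k\le d}$ of random variables \emph{local} if, for every $\epsilon>0$, there are a palette and a function
$\psi:\X\to\reals$ with $\limsup_d\frac1d\sum_k\E|\chi_k-\psi(X_k)|\le\epsilon$. Any two palettes have a common refinement, so
linear combinations of local arrays are local. Let $F_0$ be the loss term of \eqref{eq:obj}.

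\begin{lem}\label{lem:local}
In a feature layout, $(\varphi(b_k))_k$ is local for every palette and every continuous $\varphi:\Delta\to\reals$. If
$\x\in[-B,B]^d$ is local, then so is $\nabla F_0(\x)$.
\end{lem}

\begin{proof}
Refine the palette so that the color of $s$ specifies $m_s^0$ to high precision. Refine the label cells so that, outside a set of
labels of small probability, they specify all likelihood ratios to high precision. Take $r$ and $N_0$ so large that, with probability
close to one, $B_{2r}(k)$ is a tree with at most $N_0$ nodes which contains the recursion for $b_k$ in its interior. The new state also shows $o(k)$,
unless $k$ is isolated, and then $o(k)$ is irrelevant. By Lemma~\ref{lem:stable}(b), the new state determines $b_k$ up to an
error which is small in probability. This proves the first claim.

For the second, $(\nabla F_0(\x))_k$ is the sum of $a_sL'(\av_\ell^T\x,y_\ell)$ over the slots $s$ pointing to $k$, where $\ell$ is
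the sample of $s$. It has a bounded second moment, by Lemma~\ref{lem:ball} and the inequality $L'(0,y)^2\le2\beta L(0,y)$ for non-negative smooth functions. Approximate $x_v$ by
$\psi(X_v)\in[-B,B]$ with average error $\epsilon$. This changes the gradient by $O(\sum_v\deg(v)\,|x_v-\psi(X_v)|)$ in the
$L_1$ norm, which has expectation $O(\sqrt\epsilon\,d)$ by Cauchy--Schwarz. Now $\av_\ell^T\x$ takes finitely many values, and finer
label cells specify $L'$ at these values to high precision outside a set of small probability. The states of the features which share a sample with $k$ are
determined by the marked ball $B_{2r+2}(k)$. With probability close to one, this ball is a tree which is described by the state of $k$ in a larger palette.
The bounded second moment controls the exceptional event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Fix a small $\gamma>0$. We construct local arrays $\x^{(j)}\in[-B,B]^d$, starting from $\x^{(0)}=\mathbf 0$. Given $\x^{(j)}$,
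let $\chi=\nabla F_0(\x^{(j)})$. By Lemma~\ref{lem:local}, there are a palette and a function $\psi$ such that $\psi(X_k)$
approximates $\chi_k$ with average error $\gamma+o(1)$. Using the $T$-round beliefs for this palette, set
\[
z_k=\mathop{\mathrm{argmin}}_{|z|\le B}\ \ip{b_k}{\psi}\,z+\lambda|z|+\gamma z^2,
\qquad \x^{(j+1)}=(1-\gamma)\,\x^{(j)}+\gamma\,\z .
\]
Since $z_k$ is a continuous function of $b_k$, the arrays $\z$ and $\x^{(j+1)}$ are local. For the same reason, Alg.~\ref{alg:bp} can
compute $\z$ to any desired average accuracy. Apply \eqref{eq:main} with the cost $\psi(\sigma)x+\lambda|x|$ on $[-B,B]$, both to that
algorithm and to $\x'$. This gives
\begin{equation}\label{eq:linear}
\E\big[\ip{\chi}{\z}+\lambda\|\z\|_1\big]\le\E\big[\ip{\chi}{\x'}+\lambda\|\x'\|_1\big]+O(\gamma d)+o(d).
\end{equation}
Here and below, the constants in $O(\cdot)$ do not depend on $j$ or $\gamma$. Each entry of $\A(\z-\x^{(j)})$ is bounded and $n=O(d)$.
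So smoothness of $F_0$ and convexity of the norm give
\[
F(\x^{(j+1)})\le F(\x^{(j)})+\gamma\big(\ip{\chi}{\z-\x^{(j)}}+\lambda\|\z\|_1-\lambda\|\x^{(j)}\|_1\big)+O(\gamma^2d).
\]
Take expectations, and use \eqref{eq:linear} together with $\ip{\chi}{\x'-\x^{(j)}}\le F_0(\x')-F_0(\x^{(j)})$. The gap
$g_j=\frac1d\E[F(\x^{(j)})-F(\x')]$ then satisfies
\[
g_{j+1}\le(1-\gamma)\,g_j+O(\gamma^2)+o(1),\qquad g_0\le\tfrac1d\E F(\mathbf 0)=O(1).
\]
After $j=\lceil\gamma^{-1}\ln\gamma^{-1}\rceil$ steps, $g_j\le O(\gamma)+o(1)$.

The array $\x^{(j)}$ does not depend on $\x'$, and it is a fixed linear combination of the $j$ arrays $\z$. Each of these is computed by its own
copy of Alg.~\ref{alg:bp}, which needs only its palette and its function $\psi$. The copies can therefore run in the same $T$ rounds. The
gradient has bounded second moments, so fine enough grids add at most $\gamma d+o(d)$ to $\E F$. Choosing $\gamma$ small completes the proof.
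\end{proof}

\subsection{Compressed Sensing}

Sparse random $\pm1$ measurement matrices were among the benchmarks of \citet{shotgun}. For these matrices, the cost of limited
communication can be almost the whole signal.

Let the pointers be uniform and the coefficients be independent uniform signs. Let $w_k\sim\mathrm{Bernoulli}(p)$ with $0<p<1$, and let
$y_\ell=\av_\ell^T\w+\mathcal N(0,1)$ and $n/d\to\alpha>0$. Split the samples or the features into $P>\alpha K(K-1)$ equal blocks. We measure
error by $\frac1d\E\|\x-\w\|_2^2$, so the constant guess $p$ has error $p(1-p)$.

\begin{thm}\label{thm:gap}
Let $\kappa=2\sqrt{\alpha/(p(1-p))}\le\frac12$, let $0<\gamma<1$, and let $K\ge50\cdot4^{1/\alpha}/\gamma$. One round with $O(d\log d)$ bits achieves
error at most $\gamma+o(1)$. Every protocol with a constant number of rounds and $o(d\log d)$ bits has error at least
$(1-\kappa)\,p(1-p)-o(1)$.
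\end{thm}

\begin{proof}
For the upper bound, post all pointers and solve least squares over $\{0,1\}^d$. Given $\A$, a vector $\x$ fits at least as well as $\w$ with
probability at most $\exp(-\|\A(\x-\w)\|_2^2/8)$. Suppose they differ in at least $\gamma d$ places. Then $\av_\ell^T(\x-\w)$ is a simple random walk whose
length $m$ is binomial with $K$ trials and success probability at least $\gamma$. Each of its values has probability at most $\E(m+1)^{-1/2}\le(\gamma K)^{-1/2}$.
Since $\sum_{j\in\mathbb Z}e^{-j^2/8}<7$, the probability that any such $\x$ fits as well as $\w$ is at most $2^d(7/\sqrt{\gamma K})^n=o(1)$.

For the lower bound, condition on the coefficients and owners, clip the outputs to $[0,1]$, and apply Theorem~\ref{thm:main} with $r=0$. When the recursion
lies in a ball which is a tree, $b_k$ is the posterior of $w_k$ given the graph and some of the labels in that ball. Balls converge in law to those of the tree in which
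each feature has $\mathrm{Poisson}(\alpha K)$ child samples, each with $K-1$ further features. It thus suffices to bound the error at the root of this tree, given
$j$ generations of samples, uniformly in $j$.

Let $\kappa_j$ be the total variation distance between the laws of this observation under root weights $0$ and $1$, so $\kappa_0=0$. We use a standard comparison
\citep{ru08}. Splitting off the common part of the two laws shows that the observation can be simulated from a channel which reveals the root with probability
$\kappa_j$ and otherwise erases it. The error is therefore at least $(1-\kappa_j)p(1-p)$. We show that $\kappa_j\le\frac12$ implies $\kappa_{j+1}\le\kappa$.

In each child sample, replace the subtrees by channels which erase with probability $\frac12$. Reveal the noise, and reveal all child weights except the erased ones with
coefficient $+1$. The sample then shows $\pm w_{\mathrm{root}}+\mathrm{Bin}(m,p)$, with known $m\sim\mathrm{Bin}(K-1,\frac14)$. With respect to the law of $\mathrm{Bin}(m+1,p)$, the laws
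$1+\mathrm{Bin}(m,p)$ and $\mathrm{Bin}(m,p)$ have densities $V/p$ and $(1-V)/(1-p)$, where $V$ is the value divided by $m+1$. One of these densities is at least one. So one minus their
Hellinger affinity is
\[
\tfrac12\E\Big(\sqrt{\tfrac Vp}-\sqrt{\tfrac{1-V}{1-p}}\Big)^2
\le\tfrac12\E\Big(\tfrac Vp-\tfrac{1-V}{1-p}\Big)^2=\frac1{2(m+1)\,p(1-p)} .
\]
As $\E(m+1)^{-1}\le4/K$, the average over $m$ is at most $2/(Kp(1-p))$. Affinities multiply over independent samples, so the whole observation has affinity at least
$\exp(-2\alpha/(p(1-p)))=e^{-\kappa^2/2}$. Hence $\kappa_{j+1}\le(1-e^{-\kappa^2})^{1/2}\le\kappa$.
\end{proof}

The same lower bound holds for an algorithm which makes a constant number of passes over the samples, in a fixed order, and computes its estimate from $o(d\log d)$ bits of memory.
Processors simulate such an algorithm by posting its memory after each block.

\section{Discussion}

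We showed that, on sparse random data, local message passing makes asymptotically optimal use of each synchronization, both for minimizing an $L_1$-regularized loss
and for estimating the weights. Neither unlimited computation nor longer messages help until communication reaches order $dh$.

The results have limits. The number of rounds is fixed as $d\to\infty$, the true weights take finitely many values, the labels must be noisy, and
Theorem~\ref{thm:opt} concerns bounded outputs and errors of order $d$. The optimal protocols use the data distribution, and we have not controlled the constants in their
message lengths. They are benchmarks for methods such as Shotgun, and we make no claim about their speed in practice.

The main open question is whether the lower bound in Theorem~\ref{thm:gap}, and more generally the limit $\lim_{T\to\infty}e_T$, still holds when the number of rounds is unrestricted.

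\end{document}
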